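# The bias of ISDE and sharp stability in Shearer's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** ISDE approximates a density by a product of marginals over blocks of at most $k$ features, chosen by an integer program. We ask how much of its Kullback-Leibler bias is due to the integrality constraint. Without this constraint, the bias becomes the deficit in Shearer's entropy inequality. We show that, in every dimension, a fractional partition can be rounded to a partition whose bias is at most $k$ times the deficit, and that $k$ is optimal. We then determine the whole modulus of stability of Shearer's inequality up to universal constants. In particular, a deficit equal to a fraction $\varepsilon$ of the total dependence forces an approximate independence structure exactly when $\varepsilon\log k\to0$. For Gaussian densities, $k$ can be replaced by an explicit, optimal function of the condition number.

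## 1 NOTATIONS

Let $X$ have density $f$ on $\mathbb R^d$, and let $V=\{1,\dots,d\}$ be the set of features. For $S\subset V$, $f_S$ is the density of $X_S$ and $H(S)=-\int f_S\log f_S$, with $H(\emptyset)=0$. We assume these entropies finite. The function $H$ is submodular: $H(A\cup B)+H(A\cap B)\le H(A)+H(B)$. For a vector $y$ we write $y(A)=\sum_{i\in A}y_i$.

Throughout, $k\ge2$. The family of nonempty sets of at most $k$ features is $\mathrm{Set}_d^k$, and $\mathrm{Part}_d^k$ is the family of partitions of $V$ into such sets. With $f_{\mathcal P}=\prod_{B\in\mathcal P}f_B$,
$$\mathrm{KL}(f\|f_{\mathcal P})=\sum_{B\in\mathcal P}H(B)-H(V).$$

A *fractional partition* is a nonnegative vector $x$ indexed by $\mathrm{Set}_d^k$ with $\sum_{S\ni i}x_S=1$ for every $i$. These vectors form a polytope $\mathrm{Frac}_d^k$. We write $\mathcal P\prec x$ if every block of $\mathcal P$ is contained in some $S$ with $x_S>0$, and we set
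$$\Delta(x)=\sum_Sx_SH(S)-H(V),\qquad b(x)=\min_{\mathcal P\prec x}\mathrm{KL}(f\|f_{\mathcal P}).$$

The *total dependence* is the sum of mutual informations $W=\sum_iI(X_i;X_{V\setminus i})$. Every partition satisfies
$$\mathrm{KL}(f\|f_{\mathcal P})\le\sum_iI(X_i;X_1,\dots,X_{i-1})\le W.\tag{1.1}$$

## 2 INTRODUCTION

Pujol introduced ISDE (Independence Structure Density Estimation) in [12]. In [13] he bounded its loss by two vanishing terms plus the bias
$$b_k=\min_{\mathcal P\in\mathrm{Part}_d^k}\mathrm{KL}(f\|f_{\mathcal P}).$$
He evaluated $b_k$ for some Gaussian densities and left its general behavior open. We study it through an entropy inequality, which we review first.

### 2.1 Shearer's inequality and its stability

**The inequality.** The fractional form of Shearer's inequality states that $\Delta(x)\ge0$; see Madiman and Tetali [11]. Austin [1, Question 9.4] asked whether gaps of this kind admit stability or structural results.

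**Known stability bounds.** Let $\sigma=\min_{i\ne j}\sum_{S\ni i,\,S\not\ni j}x_S$. Ellis, Friedgut, Kindler and Yehudayoff [5], and then Jakhar, Kurri, Chillara and Prabhakaran [8] for general submodular functions, proved
$$I(X_i;X_{V\setminus i})\le\Delta(x)/\sigma.$$
The strong form of the inequality is treated in [9]. Summing over $i$ gives $b(x)\le d\,\Delta(x)/\sigma$. This bound grows with the ambient dimension. It also degenerates when $x$ approaches a partition with a nontrivial block, which is the case of interest for ISDE.

**Graphs.** For the cut function of a graph of bounded degree, Schramm's random covering argument [15] rounds fractional partitions into small pieces, with a loss independent of the size of the pieces. We will see that no such statement holds for entropy.

### 2.2 ISDE and its relaxation

ISDE builds estimators $\hat f_S$, $S\in\mathrm{Set}_d^k$, on one part of the sample, and computes their average log-likelihoods $\ell_n(S)$ on the other part. It then maximizes $\sum_Sx_S\ell_n(S)$ over the integer points of $\mathrm{Frac}_d^k$ by branch-and-bound.

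If integrality is dropped, this step becomes a linear program, and the population counterpart of $b_k$ is
$$\Delta_k=\min_{x\in\mathrm{Frac}_d^k}\Delta(x)\le b_k.$$

### 2.3 Goal of this work

Can a density look almost factorized to the relaxed program while being far from every independence structure? We will show that $b(x)\le k\Delta(x)$, with no dependence on $d$ or $\sigma$, and that the supremum of $b_k/\Delta_k$ is exactly $k$.

For large $k$, this linear bound is informative only for very small deficits. We therefore define the *modulus of stability* $\omega_k(\varepsilon)$ as the least number such that, for all $d$, $f$, $x\in\mathrm{Frac}_d^k$ and $M>0$,
$$W\le M\ \text{ and }\ \Delta(x)\le\varepsilon M\quad\Longrightarrow\quad b(x)\le\omega_k(\varepsilon)M.$$
We will find its order for all $k$ and $\varepsilon$.

### 2.4 Organization of the paper

Section 3 defines a rounded partition and decomposes its bias. Section 4 reduces the problem to a comparison between a random set and its complement, which section 5 carries out. Section 6 gives matching examples, and section 7 states the theorem. Appendix A treats Gaussian densities.

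## 3 KULLBACK-LEIBLER BIAS DECOMPOSITION

### 3.1 Rounded partition

We use the rounding of Kleinberg and Tardos [10], in continuous time. Fix $x\in\mathrm{Frac}_d^k$. Each $S$ with $x_S>0$ receives an independent exponential time $\tau_S$ of rate $x_S$. Let
$$U_t=\bigcup_{\tau_S\le t}S,\qquad R_t=V\setminus U_t.$$
The nonempty sets $S\setminus U_{\tau_S-}$ form a random partition $\mathcal P_x\prec x$. Every feature belongs to $R_t$ with probability $e^{-t}$.

### 3.2 Bias of the rounded partition

For $S\in\mathrm{Set}_d^k$, define
$$a_S(t)=\mathbb EH(S\cap R_t)-e^{-t}H(S),\qquad c_S(t)=\mathbb EH(S\cap U_t)-(1-e^{-t})H(S).$$
Both functions are continuous and $O(e^{-t})$. Let $\bar a_S$ and $\bar c_S$ be their integrals over $[0,\infty)$.

**Lemma 3.1 (Decomposition).**
$$\mathbb E\,\mathrm{KL}(f\|f_{\mathcal P_x})=\Delta(x)+\sum_Sx_S\bar a_S,\qquad\text{and}\qquad\sum_Sx_S\bar c_S\le\Delta(x).$$

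*Proof.* Let $\varphi(S,U)$ vanish whenever $S\subset U$, and let $U_t^S$ be defined as $U_t$ but without the clock of $S$. Then $\mathbb E\varphi(S,U_t)=e^{-x_St}\,\mathbb E\varphi(S,U_t^S)$. Conditioning on $\tau_S$ therefore gives
$$\mathbb E\sum_S\varphi(S,U_{\tau_S-})=\sum_Sx_S\int_0^\infty\mathbb E\varphi(S,U_t)\,dt.$$
The choice $\varphi(S,U)=H(S\setminus U)$ yields $\mathbb E\sum_{B\in\mathcal P_x}H(B)=\sum_Sx_S(H(S)+\bar a_S)$, which is the identity.

With $\varphi(S,U)=H(S\cup U)-H(U)$, the left side telescopes to $H(V)$. By submodularity $\varphi(S,U)\le H(S)-H(S\cap U)$. Hence $H(V)\le\sum_Sx_S(H(S)-\bar c_S)$, which is the inequality. ∎

The rounding term $\bar a_S$ and the term $\bar c_S$ involve only entropies of subsets of $S$. This is why $d$ will not appear in our bounds.

## 4 CONDITIONS AND OBJECTIVE

### 4.1 Conditions

Let $h$ be a submodular function on the subsets of a set $S$, with $|S|\le k$ and $h(\emptyset)=0$. Put
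$$I_h(A)=h(A)+h(S\setminus A)-h(S).$$

**Base polytope.** Let $K(h)=\{y\in\mathbb R^S:\ y(S)=h(S),\ y(A)\le h(A)\text{ for all }A\}$. We use two classical facts.

- (Edmonds [4]) For every chain of subsets of $S$, some $y\in K(h)$ satisfies $y(A)=h(A)$ on the whole chain.
- (Minkowski, see [2]) A compact convex set $K$ of dimension $s$ with centroid $\bar y$ satisfies $\bar y-K\subset s(K-\bar y)$.

**Balance condition.** A random set $U\subset S$ is *balanced* if $p=\mathbb P(i\in U)$ does not depend on $i$. Its deficit is $D_h(U)=\mathbb Eh(U)-p\,h(S)$. The complement of a balanced set is balanced, and for every $y\in K(h)$,
$$D_h(U)=\mathbb E[h(U)-y(U)]\ge0,\qquad D_h(U)+D_h(S\setminus U)=\mathbb EI_h(U).\tag{4.1}$$

**Weight condition.** We fix weights such that
$$I_h(\{i\})\le w_i\quad\text{for all }i\in S.\tag{WC}$$
The function $I_h$ is nonnegative, submodular and invariant under complementation. Therefore
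$$I_h(A)\le\min\{w(A),w(S\setminus A)\}.\tag{4.2}$$

A *minor* of $h$ on $T\subset S$ is a function $A\mapsto h(A\cup C)-h(C)$ on the subsets of $T$, where $C\subset S\setminus T$. A minor of a minor is a minor. Minors inherit (WC), because every increment $h(A\cup i)-h(A)$, $i\notin A$, lies between $h(S)-h(S\setminus i)$ and $h(\{i\})$.

### 4.2 Objective

Take for $h$ the restriction of $H$ to $S$, and $w_i=I(X_i;X_{V\setminus i})$. Then (WC) holds, and
$$c_S(t)=D_h(S\cap U_t),\qquad a_S(t)=D_h(S\setminus U_t).$$
By Lemma 3.1, it suffices to bound the deficit of the complement of a balanced set in terms of the deficit of the set itself.

## 5 CONTROL OF THE ROUNDING TERM

### 5.1 For a fixed $S$

Let $U$ be balanced, $D=D_h(U)$ and $\bar w=w(S)$. By continuity we may assume all weights positive.

#### 5.1.1 Linear upper bound

**Proposition 5.1 (Linear comparison).** $D_h(S\setminus U)\le(k-1)D$.

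*Proof.* The polytope $K(h)$ has dimension at most $k-1$. Let $\bar y$ be its centroid. For every $A\subset S$,
$$(h-\bar y)(S\setminus A)=\max_{y\in K(h)}(\bar y-y)(A)\le(k-1)\max_{y\in K(h)}(y-\bar y)(A)=(k-1)(h-\bar y)(A).$$
Take $A=U$ and use (4.1). ∎

#### 5.1.2 Logarithmic upper bound

We split $h$ along independent copies of $U$, and stop by a standard entropy-increment argument. The additive cost of successive splits is reminiscent of Razborov's bound on submodular complexity measures [14]. Let $\eta(u)=-u\log u-(1-u)\log(1-u)$, and for nonempty $T\subset S$ let $u_T=w(U\cap T)/w(T)$.

**Lemma 5.2 (Splitting).** For every integer $N\ge1$ there are a random partition $\mathcal T$ of $S$ and minors $h_T$ of $h$ on its blocks, jointly independent of $U$, such that:

1. for every realization of the minors, $\sum_TD_{h_T}(U\cap T)\le D$;
2. $\mathbb EI_h(U)\le2(N-1)D+\mathbb E\sum_TI_{h_T}(U\cap T)$;
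3. $\mathbb E\sum_Tw(T)\eta(u_T)\le\bar w\log k/N$.

*Proof.* For submodular $g$ with $g(\emptyset)=0$, set
$$g^U(A)=g(A\cap U)+g(A\cup U)-g(U).$$
This is the sum of a minor on $U$ and a minor on $S\setminus U$. Moreover $g^U\le g$ and $g^U(S)=g(S)$.

Fix $A$ and choose $y\in K(g)$ with $y(A)=g(A)$. Then
$$g^U(A)\ge y(A\cap U)+y(A\cup U)-g(U)=g(A)-[g(U)-y(U)].$$
Thus $\mathbb Eg^U(A)\ge g(A)-D_g(U)$. Applying this also to $S\setminus A$,
$$\mathbb EI_{g^U}(A)\ge I_g(A)-2D_g(U).\tag{5.1}$$

Let $U^1,U^2,\dots$ be independent copies of $U$, also independent of $U$. Put $h_0=h$ and $h_n=(h_{n-1})^{U^n}$, and let $\mathcal T_n$ be the partition generated by $U^1,\dots,U^n$. By induction, $h_n(A)=\sum_{T\in\mathcal T_n}h_T(A\cap T)$ for some minors $h_T$ of $h$.

Since $h_n\le h$ and $h_n(S)=h(S)$, we have $D_{h_n}(U)\le D$. This is item 1. Iterating (5.1) gives $I_h(A)\le2nD+\mathbb EI_{h_n}(A)$ for every fixed $A$, so item 2 holds for every $n<N$.

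Finally, $e_n=\mathbb E\sum_{T\in\mathcal T_n}w(T)\log(\bar w/w(T))$ lies in $[0,\bar w\log k]$, and
$$e_{n+1}-e_n=\mathbb E\sum_{T\in\mathcal T_n}w(T)\eta(u_T).$$
Some $n<N$ therefore satisfies item 3. ∎

We will optimize over $N$ using $\inf_{N\ge1}[\alpha(N-1)+\beta/N]\le2\sqrt{\alpha\beta}$. By (4.2),
$$I_{h_T}(U\cap T)\le w(T)\min(u_T,1-u_T)\le w(T)\eta(u_T).$$
Items 2 and 3 thus give a first bound:
$$\mathbb EI_h(U)\le\sqrt{8D\bar w\log k}.\tag{5.2}$$
This is not yet of the optimal order. We improve it by applying it to a conditioned set.

**Lemma 5.3 (Large cuts).** For $\gamma>0$, the event $\mathcal E=\{I_h(U)>\gamma\bar w\}$ satisfies
$$\mathbb E[I_h(U)\mathbf 1_{\mathcal E}]\le16D\log k/\gamma.$$

*Proof.* Assume $\pi=\mathbb P(\mathcal E)>0$. Let $\mu=\mathbb E[I_h(U)\mid\mathcal E]$ and $p_i=\mathbb P(i\in U\mid\mathcal E)$. With probability $1/2$, draw $U'$ from the law of $U$ given $\mathcal E$. Otherwise let $U'=\{i:p_i<\theta\}$, with $\theta$ uniform on $[0,1]$. Each element belongs to $U'$ with probability $1/2$, so $U'$ is balanced.

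The sets $\{i:p_i<\theta\}$ form a chain. Choose $y\in K(h)$ equal to $h$ on this chain. As $h-y\ge0$, (4.1) gives
$$D_h(U')=\tfrac12\mathbb E[h(U)-y(U)\mid\mathcal E]\le D/(2\pi).$$
By (5.2), $\mu/2\le\mathbb EI_h(U')\le\sqrt{4D\bar w\log k/\pi}$. Hence $\pi\mu^2\le16D\bar w\log k$. Dividing by $\mu>\gamma\bar w$ concludes the proof. ∎

For $\gamma\in(0,1)$, define
$$\Phi_\gamma(c,w)=\Big(\frac{8cw\log k}{\log(1/\gamma)}\Big)^{1/2}+8\Big(\frac{c\log k}{\gamma}\Big)^{3/4}w^{1/4}.$$
This function is nondecreasing and concave in each variable.

**Proposition 5.4 (Logarithmic comparison).** $D_h(S\setminus U)\le\Phi_\gamma(D,\bar w)$.

*Proof.* In item 2 of Lemma 5.2, call a term large if $I_{h_T}(U\cap T)>\gamma w(T)$. Apply Lemma 5.3 to each $h_T$, conditionally on the minors. By item 1, the large terms contribute at most $16D\log k/\gamma$.

Any other term is at most $w(T)v$, where $v=\min(u_T,1-u_T,\gamma)$. We have $\eta(u_T)\ge\eta(v)\ge v\log(1/\gamma)$. By item 3, these terms contribute at most $\bar w\log k/(N\log(1/\gamma))$.

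Optimizing over $N$, and using also $I_h\le\bar w$,
$$\mathbb EI_h(U)\le\Big(\frac{8D\bar w\log k}{\log(1/\gamma)}\Big)^{1/2}+\min\Big\{\frac{16D\log k}\gamma,\ \bar w\Big\}.$$
The result follows from $\min(\alpha,\beta)\le\alpha^{3/4}\beta^{1/4}$ and (4.1). ∎

#### 5.1.3 Integration over time

We return to the setting of section 4.2.

**Proposition 5.5 (Rounding term).** $\bar a_S\le(k-1)\bar c_S$ and $\bar a_S\le10\,\Phi_\gamma(\bar c_S,w(S))$.

*Proof.* The first bound is Proposition 5.1 integrated over $t$.

For the second, fix $Q\subset S$ and choose $y\in K(h)$ with $y(Q)=h(Q)$. The restriction of $y$ to $Q$ belongs to $K(h|_Q)$. The function $g=h-y$ is nonnegative, submodular and zero at $Q$, so $g(A\cap Q)\le g(A)$ for all $A$. By (4.1), $D_{h|_Q}(Q\cap U_s)\le c_S(s)$. Proposition 5.4 applied to $h|_Q$ gives
$$\mathbb Eh(Q\cap R_s)-e^{-s}h(Q)\le\Phi_\gamma(c_S(s),w(Q)).$$

The clocks are memoryless, so $R_{t+s}$ has the law of $R_t'\cap R_s$, where $R_t'$ is an independent copy of $R_t$. Take $Q=S\cap R'_t$, whose expected weight is $e^{-t}\bar w$. Jensen's inequality yields
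$$a_S(t+s)-e^{-s}a_S(t)\le\Phi_\gamma(c_S(s),e^{-t}\bar w)\le e^{-t/4}\Phi_\gamma(c_S(s),\bar w).$$
Choose $s\in[1,2]$ with $c_S(s)\le\bar c_S$, and integrate over $t$:
$$(1-e^{-1})\bar a_S\le\int_0^2a_S(t)\,dt+4\Phi_\gamma(\bar c_S,\bar w).$$
By Proposition 5.4 and Jensen's inequality, the last integral is at most $2\Phi_\gamma(\bar c_S,\bar w)$. Finally $6/(1-e^{-1})<10$. ∎

### 5.2 Summation over $\mathrm{Set}_d^k$

**Proposition 5.6 (Bias after rounding).** For every $x\in\mathrm{Frac}_d^k$ and $\gamma\in(0,1)$,
$$\mathbb E\,\mathrm{KL}(f\|f_{\mathcal P_x})\le\min\big\{k\Delta(x),\ \Delta(x)+10\,\Phi_\gamma(\Delta(x),W)\big\}.$$

*Proof.* Insert Proposition 5.5 into Lemma 3.1. For the second bound, apply Hölder's inequality to each term of $\Phi_\gamma$, with $\sum_Sx_S\bar c_S\le\Delta(x)$ and $\sum_Sx_Sw(S)=W$. ∎

## 6 LOWER BOUNDS

### 6.1 From ranks to densities

Attach a vector $v_i$ to each feature, and let $r(A)$ be the rank of $(v_i)_{i\in A}$. Let $f$ be the centered Gaussian density with covariance $(\langle v_i,v_j\rangle)_{i,j}+\delta^2\mathrm{Id}$. As $\delta\to0$,
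$$H(A)=(r(A)-|A|)\log(1/\delta)+O(1).$$
The term $|A|$ cancels in $\Delta(x)$, $b(x)$, $b_k$ and $W$. After division by $\log(1/\delta)$, these quantities converge to their analogues for $r$, which we mark with a superscript. Since $W^r\le d$,
$$\omega_k(\varepsilon)\ge\min\Big\{\frac{b^r(x)}d,\ \varepsilon\,\frac{b^r(x)}{\Delta^r(x)}\Big\}.\tag{6.1}$$

**Proposition 6.1 (Repeated feature).** For integers $1\le s\le k$, $\omega_k(\varepsilon)\ge\min\{1/(s+1),\varepsilon s\}$. Moreover, $b_k/\Delta_k$ can be arbitrarily close to $k$.

*Proof.* Take $s+1$ copies of a nonzero vector, and give weight $1/s$ to each set of size $s$. Then $\Delta^r(x)=1/s$ and $b^r(x)=1$. When $s=k$, we also have $b_k^r=1$. ∎

### 6.2 Features indexed by subsets

In the next two examples, the features are *sources* $Y_v$ and *outputs* $Z_z$, indexed by subsets of $\{1,\dots,L\}$. We join $Z_z$ to $Y_v$ when $v\subseteq z$. The sources are linearly independent vectors, and $Z_z=\sum_{v\subseteq z}\theta_{zv}Y_v$ with algebraically independent coefficients.

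The rank of a matrix whose nonzero entries are algebraically independent is the least number of rows and columns covering these entries ([3] and König's theorem). Consequently, for every set $B$ of features,
$$r(B)=\#\{\text{sources in }B\}+|Q(B)|,$$
where $Q(B)$ is a smallest set of features meeting every edge from an output in $B$ to a source outside $B$. The cost of a partition is therefore
$$\sum_{B\in\mathcal P}r(B)-r(V)=\sum_{B\in\mathcal P}|Q(B)|.\tag{6.2}$$
Let $S_j$ be the set of features whose index does not contain $j$. Then $Q(S_j)=Q(S_j\cap S_{j'})=\emptyset$.

We will also *trim* weighted families of sets. If a feature is covered with total weight $c>1$, we keep it in each set with probability $1/c$, and distribute the weight of each set over the resulting subsets. The feature is then covered with weight $1$, and the weighted sum of ranks does not increase.

The first example resembles the simplex labeling instances of Ene and Vondrák [6].

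**Proposition 6.2 (Three layers).** If $q\ge4$ and $m\ge1$ are integers with $q^{4m}\le k$, then
$$\omega_k(\varepsilon)\ge\min\{1/(2q),\ \varepsilon qm/6\}.$$

*Proof.* Let $L=qm$, $N=\binom Lm$ and $N'=\binom L{m-1}\le N$. Use the sources with $|v|\in\{m-1,m\}$ and the outputs with $|z|\in\{m,m+1\}$. Then
$$d\le(3+q)N\le2qN\le2q(eq)^m\le q^{4m}\le k.$$

*Deficit.* Give weight $1/(L-m-1)$ to each $S_j$. Every feature is covered with weight at least $1$. Trimming gives a fractional partition $x$, supported on subsets of the $S_j$, with
$$\Delta^r(x)\le\frac{(L-m)N+(L-m+1)N'}{L-m-1}-N-N'=\frac{N+2N'}{L-m-1}\le\frac{6N}L.$$

*Bias.* By (6.1), it remains to prove $b^r(x)\ge N$. Merging blocks does not increase the cost, so consider a partition into possibly empty blocks $B_j\subset S_j$, $1\le j\le L$. Call $(F,j)$ a *token* if the feature $F$ belongs to $Q(B_j)$. By (6.2), it suffices to map the $m$-subsets of $\{1,\dots,L\}$ injectively to tokens.

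If $Y_v$ or $Z_v$ occurs in a token, map $v$ to such a token. Otherwise call $v$ *good*. In that case $Y_v$ and $Z_v$ lie in the same block $B_{j(v)}$, and $j(v)\notin v$. Put $z(v)=v\cup\{j(v)\}$. Among the good sets with a given value $z$ of $z(v)$, choose a leader $v_0$.

- The output $Z_z$ lies in a block $B_j$ with $j\notin z$, so $j\ne j(v_0)$. The set $Q(B_j)$ meets the edge from $Z_z$ to $Y_{v_0}$, and $v_0$ is good. Hence $(Z_z,j)$ is a token. Map $v_0$ to it.
- Let $v\ne v_0$ be good with $z(v)=z$, and let $u=v\cap v_0=z\setminus\{j(v),j(v_0)\}$. The source $Y_u$ is joined to $Z_v$ and $Z_{v_0}$, which lie in different blocks and occur in no token. Hence $(Y_u,j)$ is a token for some $j\in\{j(v),j(v_0)\}$. Map $v$ to it.

The three kinds of tokens have indices of sizes $m$, $m+1$ and $m-1$, so they are distinct. A token of either of the first two kinds determines its preimage directly. For the third kind, $u\cup\{j\}$ is one of $v,v_0$. It determines $z=z(u\cup\{j\})$, hence the leader $v_0$, hence $v=u\cup\{j(v_0)\}$. ∎

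The second example applies to all of $\mathrm{Part}_d^k$, and so to the bias of ISDE itself.

**Proposition 6.3 (No bound free of $k$).** For $k=2^{L-1}$, $L\ge2$, there is a Gaussian density in dimension $4k$ with $b_k\ge W/27>0$ and $\Delta_k=O(W/\sqrt{\log k})$.

*Proof.* Use one source and one output for every subset of $\{1,\dots,L\}$.

*Deficit.* For $j<j'$, the set $S_j\cap S_{j'}$ has size $k$ and rank $2^{L-2}$. Give it weight $4/\binom L2$. The weighted sum of ranks is $2^L=r(V)$. Let $c(z)$ be the total weight covering a feature of index $z$. For uniform $z$, it has mean $1$ and variance $O(1/L)$, because disjoint pairs contribute independent terms. Trim where $c>1$, and add singletons of weight $1-c$ where $c<1$. This gives
$$\Delta_k^r\le2\sum_z|1-c(z)|=O(d/\sqrt L).$$

*Bias.* Consider a partition in $\mathrm{Part}_d^k$ of cost $\beta2^L$, with $\beta\le1/4$. For a block $B$, let $\mathcal D_B$ be the family of all subsets of the indices $z$ with $Z_z\in B\setminus Q(B)$. If $v\in\mathcal D_B$, then $Y_v\in B\cup Q(B)$. Hence the densities $p_B=2^{-L}|\mathcal D_B|$ satisfy $p_B\le3/4$ and $\sum_Bp_B\le5/4$.

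If $z$ belongs to no $\mathcal D_B$, then $Z_z$ belongs to some $Q(B)$. The proportion of such $z$ is thus at most $\beta$. The complements of the $\mathcal D_B$ are increasing events, and increasing events on the uniform cube are positively correlated (Harris [7]). Therefore
$$\beta\ge\prod_B(1-p_B)\ge e^{-2\sum_Bp_B}\ge e^{-5/2}>1/13.$$
So $d/26\le b_k^r\le W^r\le d$, and we take $\delta$ small in section 6.1. ∎

## 7 THEOREM

**Theorem 7.1 (Sharp stability).** Let $k\ge2$.

1. For all $d$, $f$ and $x\in\mathrm{Frac}_d^k$, we have $b(x)\le k\Delta(x)$. In particular,
$$\Delta_k\le b_k\le k\,\Delta_k.$$
The constant $k$ cannot be decreased in either statement, even for Gaussian densities.

2. There is a universal constant $C$ such that $\psi_k(\varepsilon)/40\le\omega_k(\varepsilon)\le C\psi_k(\varepsilon)$ for all $\varepsilon>0$, where
$$\psi_k(\varepsilon)=\min\left\{1,\ \ k\varepsilon,\ \ \sqrt{\frac{\varepsilon\log k}{\log\big(2+\frac1{\varepsilon\log k}\big)}}\right\}.$$

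The partition $\mathcal P_x$, whose law depends only on $x$, satisfies both upper bounds in expectation.

*Proof.* Item 1 follows from Propositions 5.6 and 6.1. For item 2, put $\lambda=\varepsilon\log k$, $\Lambda=\log(2+1/\lambda)$ and $\rho=\sqrt{\lambda/\Lambda}$.

*Upper bound.* Let $W\le M$ and $\Delta(x)\le\varepsilon M$. The bounds $1$ and $k\varepsilon$ come from (1.1) and Proposition 5.6. If $\lambda>1/2$, then $\rho>1/2$ and they suffice. If $\lambda\le1/2$, take $\gamma=\lambda^{1/6}$ in Proposition 5.6:
$$\frac{\mathbb E\,\mathrm{KL}(f\|f_{\mathcal P_x})}M\le\frac\lambda{\log2}+10\sqrt{\frac{48\lambda}{\log(1/\lambda)}}+80\lambda^{5/8}\le C\rho.$$

*Lower bound.* Suppose first that $\lambda\le1$, so that $\Lambda>1$ and $\rho<1$. Let $q=\lceil4/\rho\rceil\le5/\rho$. Then
$$\log q\le\log5+\tfrac12\log(1/\lambda)+\tfrac12\log\Lambda\le3\Lambda.$$

If $k\ge q^4$, take $m=\lfloor\log k/(4\log q)\rfloor\ge\log k/(24\Lambda)$. Proposition 6.2 gives $\omega_k(\varepsilon)\ge\min\{\rho/10,\rho/36\}$.

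If $k<q^4$, then $\log k\le12\Lambda$, so $\rho^2\le12\varepsilon$. Proposition 6.1 with $s=\min\{k,\lceil1/\rho\rceil\}$ gives $\omega_k(\varepsilon)\ge\min\{\rho/3,k\varepsilon,\rho/12\}$.

In both cases $\omega_k(\varepsilon)\ge\psi_k(\varepsilon)/36$. For $\lambda>1$, monotonicity gives $\omega_k(\varepsilon)\ge\omega_k(1/\log k)\ge1/(36\sqrt{\log3})\ge1/40$. ∎

The modulus has order $k\varepsilon$ for $\varepsilon\le k^{-2}$, and order $\sqrt\varepsilon$ for $k^{-2}\le\varepsilon\le k^{-\alpha}$ with $\alpha>0$ fixed. It reaches order $1$ only when $\varepsilon$ has order $1/\log k$. So although the factor $k$ is optimal, the relaxation remains informative until $k$ is exponential in $1/\varepsilon$.

**Corollary 7.2 (ISDE without branch-and-bound).** Suppose that $|\ell_n(S)+H(S)|\le\xi$ and $\mathrm{KL}(f_S\|\hat f_S)\le\xi$ for all $S\in\mathrm{Set}_d^k$. Let $\hat x$ be any solution of the relaxed program, and let $\hat f=\prod_{B\in\mathcal P_{\hat x}}\hat f_B$. Then, in expectation over the clocks,
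$$\mathbb E\,\mathrm{KL}(f\|\hat f)\le k\Delta_k+(2k+1)d\,\xi.$$

*Proof.* Every fractional partition has total weight at most $d$, so $\Delta(\hat x)\le\Delta_k+2d\xi$. Moreover, $\mathrm{KL}(f\|\hat f)=\mathrm{KL}(f\|f_{\mathcal P_{\hat x}})+\sum_B\mathrm{KL}(f_B\|\hat f_B)$. Apply Proposition 5.6. ∎

If $f$ has an independence structure with blocks of size at most $k$, then $\Delta_k=0$. A single linear program followed by rounding is then consistent as soon as $\xi\to0$.

## 8 CONCLUSION

The bias of ISDE equals the smallest Shearer deficit up to the optimal factor $k$, whatever the ambient dimension. Theorem 7.1 also gives the order of the worst-case cost of rounding a fractional partition, at every level of deficit. Its upper bounds use only submodularity, so they hold as well for discrete entropies and matroid ranks.

One gap remains. Item 2 is sharp for partitions $\mathcal P\prec x$, whereas $b_k$ allows any partition in $\mathrm{Part}_d^k$. We have shown that $\Delta_k=o(W/\log k)$ implies $b_k=o(W)$, and that $\Delta_k=O(W/\sqrt{\log k})$ does not. We have not located the threshold between these two orders.

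## A The optimal constant for well-conditioned Gaussian densities

The examples of section 6 are nearly singular. This appendix shows that a large ratio $b_k/\Delta_k$ requires poor conditioning.

### A.1 Model and notations

Let $f$ be Gaussian with covariance $\Sigma$. Assume that every principal submatrix $\Sigma(S)$, $S\in\mathrm{Set}_d^k$, has condition number at most $\kappa$, where $\kappa>1$. For $r>0$, put
$$\Gamma(r)=\frac{(r-1)^2}{r\log r-r+1}=\left(\int_0^1\frac{(1-t)\,dt}{1+t(r-1)}\right)^{-1}.$$
The second expression shows that $\Gamma$ is increasing, with $\Gamma(1)=2$. Also $\Gamma(r)\sim r/\log r$ at infinity.

### A.2 A determinant inequality

**Lemma A.1 (Complementary blocks).** Let $G$ be positive definite, indexed by $S$, with condition number at most $\kappa$. Let $g(A)=\log\det G(A)-\sum_{i\in A}(\log G)_{ii}$. Then $g(S\setminus A)\le(\Gamma(\kappa)-1)\,g(A)$ for all $A\subset S$.

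*Proof.* Let $\phi(r)=r-1-\log r$ and $\zeta(r)=\phi(r)+\phi(1/r)=r+1/r-2$. We have $\phi(1/r)=\zeta(r)/\Gamma(r)$ and $\phi(r)=\zeta(r)/\Gamma(1/r)$. Thus, on $[1/\kappa,\kappa]$,
$$\zeta/\Gamma(\kappa)\le\phi\le(1-1/\Gamma(\kappa))\,\zeta.\tag{A.1}$$

Let $(v_\alpha)$ be an orthonormal eigenbasis of $G(A)$, extended by zeros, with eigenvalues $\mu_\alpha$. Let $\nu_\alpha$ be the spectral measure of $G/\mu_\alpha$ at $v_\alpha$. It has mean $1$ and is supported in $[1/\kappa,\kappa]$. Computing traces in this basis gives $g(A)=\sum_\alpha\int\phi\,d\nu_\alpha$, and
$$\chi(A):=\sum_\alpha\int\zeta\,d\nu_\alpha=\operatorname{tr}\big[G(A)\,(G^{-1})(A)\big]-|A|=-\sum_{i\in A,\ j\in S\setminus A}G_{ij}(G^{-1})_{ij}.$$
Hence $\chi(A)=\chi(S\setminus A)$. By (A.1), $g(S\setminus A)\le(1-1/\Gamma(\kappa))\chi(A)$ and $\chi(A)\le\Gamma(\kappa)g(A)$. ∎

### A.3 Control of the bias

**Theorem A.2 (Gaussian constant).** In the model of section A.1, $b(x)\le\Gamma(\kappa)\Delta(x)$ for every $x\in\mathrm{Frac}_d^k$. In particular,
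$$b_k\le\frac{(\kappa-1)^2}{\kappa\log\kappa-\kappa+1}\,\Delta_k.$$
For each $\kappa>1$, no smaller constant is valid for all $k$ and $d$.

*Proof.* Take $G=\Sigma(S)$. The function $g$ differs from $2H$ by an additive set function, and $g(S)=0$. Therefore $2c_S(t)=\mathbb Eg(S\cap U_t)$ and $2a_S(t)=\mathbb Eg(S\setminus U_t)$. Lemma A.1 gives $\bar a_S\le(\Gamma(\kappa)-1)\bar c_S$, and Lemma 3.1 gives the bound.

For optimality we use the equicorrelated matrices studied in the appendix of [13]. Let $d=k+1$ and $\Sigma=\mathrm{Id}+\frac{\kappa-1}k\mathbf 1\mathbf 1^{\mathsf T}$. The assumption of section A.1 holds, and $\log\det\Sigma(A)=F(|A|/k)$, where $F(u)=\log(1+(\kappa-1)u)$.

Since $F$ is concave and $F(0)=0$, an optimal partition has two blocks, of sizes $k$ and $1$. Comparing with the weights $1/k$ on the sets of size $k$,
$$\frac{b_k}{\Delta_k}\ge\frac{F(1)+F(1/k)-F(1+1/k)}{(1+1/k)F(1)-F(1+1/k)}\ \xrightarrow[k\to\infty]{}\ \frac{F'(0)-F'(1)}{F(1)-F'(1)}=\Gamma(\kappa).\qquad∎$$
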